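# Coverage Guarantees under Revision: Quantitative Converses to Bonferroni's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analyst reports a set for an unknown state and revises it as information arrives. We ask when one Bayesian model makes every report credible at level $1-\alpha$, given the information at its date. Bonferroni's inequality gives a necessary condition that never refers to the realized state: someone who accepts reports as they arrive is refuted at a rate of at most $\alpha$ per report accepted. For streams with finitely many histories we prove converses that do not depend on the number of revisions. If the rate is at most $\beta$, interval reports are credible with $\alpha=\beta/(1-\beta)$. Closed convex sets in $\mathbb R^m$, and arbitrary subsets of $d$ states, are credible with $\alpha=8h\beta\log(1/h\beta)$ when $h\beta\le 1/5$, where $h=m+1$ or $h=1+\log d$. When a prior is prescribed and refutation is measured against it, the bounds for intervals and for finite state spaces become their square roots, up to constants. All these orders are optimal for small $h\beta$, provided $m\ge2$ in the convex case and $d\ge\beta^{-5}$ in the finite case. Finally, consider an infinite stream of valid closed intervals that shrink to the state and never have it as an endpoint. It identifies the Bayesian model if and only if its conditional miscoverage has limit superior $\alpha$ almost surely.

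**Keywords:** credible sets, rationalizability, Bayesian updating, Bonferroni inequality, Helly's theorem, ambiguity sets

**JEL Codes:** D81; D83; C11; C44.

## 1 Introduction

Uncertainty sets are seldom reported only once. A trial is reanalyzed as patients accrue, a forecast band is redrawn each quarter, and a list of diagnoses changes with each test. A decision maker who reads each of these sets as a probability statement needs one model that supports all of them. This paper asks what the stream of reports must look like for such a model to exist.

Erol and Vohra [2026] answer the question for a single report. They observe the frequency $p_f$ of each feature $f$, the set $C_f$ reported at $f$, and a distribution $\pi$ of the state. They call the sets *rationalizable* if some joint distribution with these marginals gives each $C_f$ conditional probability at least $1-\alpha$. This holds exactly when

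$$(1-\alpha)\sum_{f\in G}p_f\le \pi\Big(\bigcup_{f\in G}C_f\Big)\quad\text{for every set }G\text{ of features.}\tag{1}$$

They justify minimax decisions over the rationalizing distributions by what happens as information accumulates. That argument assumes that the accumulating guarantees are consistent with one another and that they eventually identify the distribution. We study both assumptions when the guarantees are successive reports.

The first question is consistency. Consider an observer who watches the reports arrive and accepts some of them as true. She must decide on each report when it appears. Let $N$ be the number she accepts and $D$ their intersection. If every report is credible at level $1-\beta$, Bonferroni's inequality gives

$$\Pr(D=\emptyset)\le\beta\,\mathbb E N.$$

If the state has distribution $\pi$, it also gives $\Pr(D\subseteq B)\le\pi(B)+\beta\,\mathbb EN$ for every set $B$. With one date, the second condition is exactly (1). The first is vacuous with one date. With several dates it tests coverage using neither the state nor a prior.

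Our main results are converses. Suppose the stream passes the test at rate $\beta$, and write $\psi(z)=z\log(1/z)$. Then the stream is rationalizable at level $1-\alpha$, with $\alpha$ as follows. The last two rows assume $h\beta\le1/5$.

| Reports | No prior prescribed | Prior prescribed |
|---|---|---|
| Intervals | $\beta/(1-\beta)$ | $4\sqrt\beta$ |
| Subsets of $d$ states, $h=1+\log d$ | $8\psi(h\beta)$ | $3\sqrt{\psi(h\beta)}$ |
| Closed convex sets in $\mathbb R^m$, $m\ge2$, $h=m+1$ | $8\psi(h\beta)$ | no bound tends to $0$ with $\beta$ |

No entry depends on the number of revisions or on the information structure. Each is optimal up to an absolute constant when $h\beta$ is small, assuming $d\ge\beta^{-5}$ in the second row. The square root appears with two dates already, and no criterion that examines one subset of states at a time can avoid it. The exactness of (1) is therefore special to a single report.

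For intervals and no prior we obtain more. Any point common to the intervals that no later interval contradicts serves as the rationalizing state. This point is computed from the realized reports alone. If the reports cover the true state at level 95%, they cover this point at level 94.7%.

The second question is how a stream should inform decisions. We give two results, both without a prescribed prior. With finitely many states, acting as if a well-chosen subset of the reports were true does nearly as well as minimax over all rationalizing models at a weaker coverage level (Theorem 6.1). For valid intervals that shrink to the state, we give a necessary and sufficient condition for the ambiguity to vanish (Theorem 6.2). It vanishes when the guarantee is asymptotically exact along a subsequence, however low the level. It persists when the guarantee stays conservative, however high the level.

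Section 2 reviews earlier work and Section 3 sets out the model. Sections 4 and 5 treat rationalizability without and with a prior. Section 6 turns to decisions. The appendices contain the lower bounds.

## 2 Related Literature

### Decisions from coverage guarantees

Manski [2021] studies decisions made as if a set estimate were true. Andrews and Chen [2025], Kiyani et al. [2025] and Wang and Dobriban [2026] give minimax analyses of decisions based on one set. We take from Erol and Vohra [2026] the notion of rationalizability and the treatment of frequencies as known. We also follow them in requiring coverage conditional on what has been observed, rather than conditional on the parameter. They leave open which sequences of information make their decision maker Bayesian in the limit. Theorem 6.2 answers the counterpart of that question for shrinking intervals.

### Tests of Bayesian updating

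Shmaya and Yariv [2016] and de Oliveira and Lamba [n.d.] ask which dynamic behavior is consistent with Bayesian learning. Augenblick and Rabin [2021] and Reason et al. [2026] test the martingale property of reported probabilities. Kato [2026] bounds miscalibration without labels, using logical relations among forecast events. Our observer sees sets, and so has only one inequality on each posterior. An exact dual criterion follows from linear programming (Lemma 3.2), and we claim no novelty for it. It quantifies over all betting systems. Our contribution is to determine how far the elementary Bonferroni test falls short of it.

### Contradictions between intervals

Henrion and Fischhoff [1986] judge reported uncertainties in physical constants against later measurements. Pace and Salvan [2020] use the risk of contradictory intervals to argue for confidence sequences. The bound on reversals implied by coverage is in the spirit of the upcrossing inequality of Dubins [1962]. These works use contradictions as evidence against a procedure, or bound their frequency. We construct a rationalizing model from the rarity of contradictions.

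### Probability logic and rounding

When all reports arrive at once, the linear program without a prior is that of probability logic [Hailperin, 1965, Adams and Levine, 1975]. The factor $1+\log d$ is then the gap between integral and fractional covers [Lovász, 1975]. Our proofs use randomized rounding [Raghavan and Thompson, 1987], the sampling argument of Clarkson [1995] and Gärtner and Welzl [2001], and the rent-or-buy idea of Karlin et al. [1988]. The new difficulty is that a report must be accepted before one knows what it will conflict with, or on what scale. The lower bounds show that this difficulty has a real cost.

## 3 Model of the Reports

The state $\theta$ lies in $S$, which is a finite set or $\mathbb R^m$. Let $\Omega$ be a finite set of histories, with a known distribution $P$ of full support. Information is a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. A *stream* is an adapted sequence of non-empty Borel sets $C_t\subseteq S$. Consecutive $\sigma$-fields may coincide, and $C_t=S$ stands for no report. Logarithms are natural unless marked.

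A *reading* is a joint distribution of $(\theta,\omega)$ whose second marginal is $P$. Let $\mathcal X_\alpha$ be the set of readings with

$$\Pr(\theta\notin C_t\mid\mathcal F_t)\le\alpha\quad\text{for all }t.\tag{2}$$

Let $\mathcal X_\alpha(\pi)$ consist of those in which $\theta$ has distribution $\pi$. The stream is *rationalizable* at level $1-\alpha$ if the relevant set is non-empty.

A *policy* is an adapted sequence $a_t\in\{0,1\}$. Put $N=\sum_ta_t$ and $D=\bigcap_{t:a_t=1}C_t$, with $D=S$ if $N=0$. The stream *passes at rate $\beta\in(0,1)$* if every policy satisfies

$$P(D=\emptyset)\le\beta\,\mathbb EN.\tag{3}$$

It *passes at rate $\beta$ against $\pi$* if every policy and every Borel set $B$ satisfy

$$P(D\subseteq B)\le\pi(B)+\beta\,\mathbb EN.\tag{4}$$

Condition (3) is the case $B=\emptyset$. By averaging, both conditions extend to randomized policies.

**PROPOSITION 3.1** *If $\mathcal X_\beta\neq\emptyset$, then (3) holds. If $\mathcal X_\beta(\pi)\ne\emptyset$, then (4) holds.*

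*Proof.* Since $a_t$ is $\mathcal F_t$-measurable, (2) gives $\Pr(\theta\notin D)\le\sum_t\Pr(a_t=1,\theta\notin C_t)\le\beta\,\mathbb EN$. If $D\subseteq B$, then $\theta\in B$ or $\theta\notin D$. ∎

Only finitely many sets can be reported. Fix a finite partition of $S$ into Borel *cells* such that each report is a union of cells. For interval reports, take the cells to be intervals.

A *bet* consists of adapted stakes $\lambda_t\ge0$ and a function $\varphi$ on $S$ that is constant on cells and has minimum $0$. Define the total stake, the stake on reports that miss $\theta$, and the value of the bet by

$$\Lambda=\sum_t\lambda_t,\qquad M(\theta)=\sum_t\lambda_t\mathbf 1[\theta\notin C_t],\qquad V=\min_\theta\,[\varphi(\theta)+M(\theta)].$$

These depend on $\omega$, and $0\le V\le\Lambda$. Write $\pi(\varphi)=\int\varphi\,d\pi$.

**LEMMA 3.2** *$\mathcal X_\alpha(\pi)\ne\emptyset$ if and only if $\mathbb EV-\pi(\varphi)\le\alpha\,\mathbb E\Lambda$ for every bet. Likewise, $\mathcal X_\alpha\neq\emptyset$ if and only if $\mathbb EV\le\alpha\,\mathbb E\Lambda$ for every bet with $\varphi=0$.*

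*Proof.* It is enough to choose a joint distribution of cells and histories, since mass within a cell can be spread according to $\pi$. These distributions form a polytope. By separation, some member satisfies (2) if and only if $\min_x\mathbb E_xM(\theta)\le\alpha\,\mathbb E\Lambda$ for all stakes. By duality for the transportation problem, the minimum equals $\max_\varphi[\mathbb EV-\pi(\varphi)]$. Without a prior, it equals $\mathbb E\min_\theta M(\theta)$. ∎

Our method is to imitate a bet by a family of policies, one for each *height* $s>0$. Let $B_s=\{\varphi>s\}$, and let $D^s$ and $N^s$ belong to the policy at height $s$. Integrating (4) gives

$$\int_0^\infty P(D^s\subseteq B_s)\,ds\le\pi(\varphi)+\beta\int_0^\infty\mathbb EN^s\,ds.\tag{5}$$

When $\varphi=0$, every $B_s$ is empty and only (3) is needed.

One kind of policy will recur. Lay the stakes end to end, so that report $t$ occupies the segment $(\sum_{j<t}\lambda_j,\sum_{j\le t}\lambda_j]$ of the half-line. To *sample at intensity $r$* is to draw an independent Poisson process with intensity $r(u)\,du$ and accept each report whose segment contains a point. This is a randomized policy, and $\mathbb E[N\mid\omega]\le\int_0^\Lambda r(u)\,du$.

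## 4 Rationalizability without a Prior

### 4.1 Intervals

Finitely many intervals that meet pairwise have a common point. The same is true of axis-parallel boxes in any dimension. Say that $C_t$ is *overturned* if some later report is disjoint from it. Let $\rho$ be the largest value of $P(C_t\text{ is overturned}\mid\mathcal F_t)$ over all dates and histories.

The reports that are not overturned meet pairwise. Let $\hat\theta$ be a point common to them.

**THEOREM 4.1** *Let the reports be intervals or axis-parallel boxes.*

*(i) The reading $\theta=\hat\theta$ belongs to $\mathcal X_\rho$.*

*(ii) If the stream passes at rate $\beta$, then $\rho\le\beta/(1-\beta)$.*

*Hence the least $\alpha$ with $\mathcal X_\alpha\ne\emptyset$ lies between $\rho/(1+\rho)$ and $\rho$.*

*Proof.* If $\hat\theta\notin C_t$, then $C_t$ is overturned. This proves (i).

For (ii), take a date $t$ and an atom $H$ of $\mathcal F_t$ attaining $\rho$. On $H$, accept $C_t$ and the first later report disjoint from it, if there is one. Accept nothing else. Then (3) reads $P(H)\rho\le\beta P(H)(1+\rho)$. The last claim follows from Proposition 3.1. ∎

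**COROLLARY 4.1 (A SUBSTITUTE FOR THE STATE)** *If a stream of intervals or axis-parallel boxes satisfies (2) for the true state, with $\alpha<1$, then it satisfies (2) for $\hat\theta$ with $\alpha/(1-\alpha)$ in place of $\alpha$.*

An auditor can compute $\hat\theta$ without knowing $P$ and check coverage against it. Failure refutes the guarantee. Success shows that the reports are coherent at the slightly lower level. It does not show that they cover the true state.

**Example 4.1** Let $S=\{0,1\}$ with a uniform prior. At each of two dates the analyst sees a new signal, wrong with probability $0.1$ independently, and reports it as a singleton. Each date passes (1) at every level. But the first report is overturned with probability $0.18$. No level above $1-0.18/1.18\approx0.847$ is rationalizable.

That level is attained. Let $\theta$ equal the common report when the two agree, and equal the second report with probability $1/1.18$ when they differ. So the lower bound $\rho/(1+\rho)$ is tight.

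The upper bound is tight as $T\to\infty$. Fix pairwise disjoint intervals and report them in order, continuing after each with probability $\rho$. Then (2) forces $(1-\alpha)(1+\rho+\dots+\rho^{T-1})\le1$.

### 4.2 Convex Sets and Finite State Spaces

In general, a contradiction can involve many reports, and the ones that matter may be recognizable only in hindsight. We consider two cases.

- In the *convex case*, $S=\mathbb R^m$, the reports are closed and convex, and $h=m+1$.
- In the *finite case*, $|S|\le d$, the reports are arbitrary, and $h=1+\log d$.

**THEOREM 4.2** *In either case, if the stream passes at rate $\beta$ and $h\beta\le1/5$, then $\mathcal X_\alpha\ne\emptyset$ for $\alpha=8\psi(h\beta)$.*

The proof uses a Poisson form of the sampling lemma of Clarkson [1995] and Gärtner and Welzl [2001].

**LEMMA 4.1** *In either case, fix sets $C_1,\dots,C_T$. Let the multiset $X$ contain $n_t$ copies of $C_t$, where the $n_t$ are independent Poisson variables with means $\mu_t$. If $\sum_{t:\theta\notin C_t}\mu_t\ge2h$ for every $\theta$, then $\bigcap X=\emptyset$ with probability at least $1/2$.*

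*Proof.* In the finite case, some state survives with probability at most $de^{-2h}\le1/2$.

In the convex case, let $y(X)$ be the point of least norm in $\bigcap X$, when that set is non-empty. Call a member $C$ of $X$ *pivotal* if $y(X\setminus C)$ exists and lies outside $C$. There are at most $m+1$ pivotal members, for the following reasons.

- If $\bigcap X=\emptyset$, Helly's theorem gives at most $m+1$ members with empty intersection. They include every pivotal member.
- Otherwise, apply Helly's theorem to $X$ together with the open ball $\{\theta:|\theta|<|y(X)|\}$. It gives at most $m+1$ members whose intersection misses the ball. Deleting any other member leaves $y(X)$ unchanged, so no other member is pivotal.

A Poisson variable satisfies $\mathbb E[n\,f(n-1)]=\mu\,\mathbb Ef(n)$. The expected number of pivotal members is therefore

$$\mathbb E\Big[\mathbf 1\big[\textstyle\bigcap X\ne\emptyset\big]\sum_{t:\,y(X)\notin C_t}\mu_t\Big]\ge2h\Pr\big(\textstyle\bigcap X\neq\emptyset\big).$$

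This is at most $h$, which proves the claim. ∎

*Proof of Theorem 4.2.* Fix a bet with $\varphi=0$, and let $\varepsilon\in(0,1)$. At height $s$, sample at intensity

$$r_s(u)=\frac{2h}{s}\,\mathbf 1[\,s<u\le s/\varepsilon\,].$$

For every $u>0$ we have $\int_0^\infty r_s(u)\,ds=2h\log(1/\varepsilon)$. Hence

$$\int_0^\infty\mathbb E[N^s\mid\omega]\,ds\le2h\Lambda\log(1/\varepsilon).$$

Fix $\omega$ and a height with $\varepsilon\Lambda\le s\le V/2$. The sampling window contains $(s,\Lambda]$. Each state is missed by stake at least $V$, and at most $s$ of that stake lies before the window. So the reports missing it carry intensity at least $(2h/s)(V-s)\ge2h$. By Lemma 4.1, $P(D^s=\emptyset\mid\omega)\ge1/2$.

Inequality (5) now gives

$$\tfrac12\,\mathbb E\big[V/2-\varepsilon\Lambda\big]\le2h\beta\log(1/\varepsilon)\,\mathbb E\Lambda.$$

Thus $\mathbb EV\le[2\varepsilon+8h\beta\log(1/\varepsilon)]\,\mathbb E\Lambda$. At $\varepsilon=4h\beta$, the bracket is $8h\beta\log(e/4h\beta)\le8\psi(h\beta)$. Apply Lemma 3.2. ∎

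The logarithm counts the scales on which the policies must operate at once. It cannot be removed, even in the plane.

**THEOREM 4.3** *There are absolute constants $c,z_0>0$ with the following property. Suppose $h\beta\le z_0$, with $m\ge2$ in the convex case and $d\ge\beta^{-5}$ in the finite case. Then some stream passes at rate $\beta$ and has $\mathcal X_\alpha=\emptyset$ for all $\alpha<c\,\psi(h\beta)$.*

See Appendix A for the proof.

**REMARK 1** Corollary 4.1 has no analogue for convex sets in the plane. The example adapts one for oblivious routing from Azar et al. [2004]. Give each pair $\{j,k\}\subseteq\{1,\dots,n\}$ an edge $Y_{jk}$ of a convex polygon, with these edges disjoint. Let $C_j$ be the convex hull of the edges not indexed by $j$ and of one endpoint of each $Y_{jk}$. The other endpoint goes to $C_k$. Report $C_1,\dots,C_n$ before any information arrives, and then report one edge.

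No point lies in all of $C_j$, $C_k$ and $Y_{jk}$. So any rule that sees only the realized reports either misses some final edge with probability at least $1/3$, or misses some $C_j$ with probability at least $1/3$ on average over $k\neq j$. Yet for fixed $j$ and uniform $k$, the stream is rationalizable with $\alpha=1/(n-1)$: take the endpoint in $C_j$.

## 5 Rationalizability with a Prior

With one date, (4) is condition (1), and so it is sufficient with $\alpha=\beta$. With more dates, a single stake may turn out to matter at any height of $\varphi$. A policy must commit to one set $B$ in advance. This section measures the resulting loss.

**THEOREM 5.1** *If a stream of intervals passes at rate $\beta$ against $\pi$, then $\mathcal X_\alpha(\pi)\neq\emptyset$ for $\alpha=4\sqrt\beta$.*

*Proof.* We may assume $\beta<1/16$. Treat the cells as the states, in their natural order. Fix a bet and $\varepsilon>0$.

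*Overturned reports.* Let $\Lambda'$ be the total stake on overturned reports. Since $\lambda_t$ is $\mathcal F_t$-measurable, $\mathbb E\Lambda'\le\rho\,\mathbb E\Lambda$. By Theorem 4.1, $\rho\le\beta/(1-\beta)$. Define $V'$ like $V$, using only the reports that are not overturned. Then

$$V-\Lambda'\le V'\le\min\{\Lambda,\varphi(\hat\theta)\}.$$

*The policies.* A *run* at height $s$ is a maximal interval contained in $B_s$. For each run $I$, the policy at height $s$ adds up the stakes of the reports whose leftmost state lies in $I$. It accepts the report at which this sum first reaches $\varepsilon s$. It does the same for rightmost states.

*Their gain.* Suppose $(1+\varepsilon)s\le V'$. Then $\varphi(\hat\theta)>s$, so $\hat\theta$ lies in a run $I$. If there is a state $i$ immediately to the left of $I$, then $\varphi(i)\le s$. Hence the reports that miss $i$ and are not overturned have stake at least $V'-s\ge\varepsilon s$. They contain $\hat\theta$, so their leftmost states lie in $I$. The policy therefore accepts a report that excludes every state to the left of $I$.

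The same argument applies on the right, so $D^s\subseteq I\subseteq B_s$. Consequently

$$\int_0^\infty\mathbf 1[D^s\subseteq B_s]\,ds\ge\frac{V'}{1+\varepsilon}\ge V-\Lambda'-\varepsilon\Lambda.$$

*Their cost.* Fix $\omega$. Let $\xi(I)$ be the total stake of the reports whose leftmost state lies in $I$. Call a run $I$ at height $s$ *heavy* if $\xi(I)\ge\varepsilon s$. Any two runs, at any heights, are nested or disjoint. Let $I_1,\dots,I_k$ be the minimal intervals that are heavy runs at some height. They are disjoint.

A heavy run $I$ at height $s$ contains some $I_j$, and we claim that $s\le\xi(I_j)/\varepsilon$. This is immediate if $I=I_j$. Otherwise $I_j$ is a run only at heights above $s$, and it is heavy at one of them.

Distinct runs at one height contain distinct $I_j$. So the number of heavy runs at height $s$ is at most $\#\{j:s\le\xi(I_j)/\varepsilon\}$. Its integral over $s$ is at most $\sum_j\xi(I_j)/\varepsilon\le\Lambda/\varepsilon$. Counting both sides gives $\int_0^\infty N^s\,ds\le2\Lambda/\varepsilon$.

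By (5),

$$\mathbb EV-\pi(\varphi)\le\big(\rho+\varepsilon+2\beta/\varepsilon\big)\,\mathbb E\Lambda.$$

At $\varepsilon=\sqrt{2\beta}$, the coefficient is at most $\beta/(1-\beta)+\sqrt{8\beta}\le4\sqrt\beta$. Apply Lemma 3.2. ∎

**THEOREM 5.2** *In the finite case, if the stream passes at rate $\beta$ against $\pi$ and $h\beta\le1/5$, then $\mathcal X_\alpha(\pi)\ne\emptyset$ for $\alpha=3\sqrt{\psi(h\beta)}$.*

*Proof.* Fix a bet and $\varepsilon\in(0,1)$, and put $R=h/\varepsilon$. At height $s$, sample at intensity

$$r_s(u)=\frac{R}{\max\{s,u\}}\,\mathbf 1[u>\varepsilon s].$$

Then $\int_0^\infty r_s(u)\,ds=R\log(e/\varepsilon)$. Hence $\int_0^\infty\mathbb E[N^s\mid\omega]\,ds\le R\Lambda\log(e/\varepsilon)$.

Fix $\omega$ and $0<s\le V$. Since $V\le\Lambda$, the intensity is at least $R/\Lambda$ on $(\varepsilon\Lambda,\Lambda]$. A state outside $B_s$ is missed by stake at least $V-s$. A union bound over states gives

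$$P(D^s\not\subseteq B_s\mid\omega)\le\min\big\{1,\;d\,e^{-R(V-s-\varepsilon\Lambda)/\Lambda}\big\}.$$

Now $\int_0^\infty\min\{1,de^{-y}\}\,dy=h$. So the right side integrates over $s\in(0,V]$ to at most $\varepsilon\Lambda+h\Lambda/R=2\varepsilon\Lambda$. By (5),

$$\mathbb EV-\pi(\varphi)\le\Big(2\varepsilon+\frac{h\beta}{\varepsilon}\log\frac e\varepsilon\Big)\mathbb E\Lambda.$$

Take $\varepsilon=\sqrt{\psi(h\beta)}$. The assumption $h\beta\le1/5$ implies $\varepsilon\ge eh\beta$, so the coefficient is at most $3\varepsilon$. Apply Lemma 3.2. ∎

**THEOREM 5.3** *There are absolute constants $c,z_0>0$ with the following property. In each case below, some stream passes at rate $\beta$ against some $\pi$, and $\mathcal X_\alpha(\pi)=\emptyset$ in the stated range.*

*(i) For intervals, $T=2$ and $\beta\le1/36$: all $\alpha<\sqrt\beta/13$.*

*(ii) In the finite case, with $h\beta\le z_0$ and $d\ge\beta^{-5}$: all $\alpha<c\sqrt{\psi(h\beta)}$.*

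*(iii) For closed convex sets in $\mathbb R^m$, any $m\ge2$ and any $\beta\in(0,1)$: all $\alpha<c$.*

See Appendix B for the proof.

**REMARK 2 (NO BETTER SUBSET CONDITION)** In the example for (i), every set $B$ admits a reading in $\mathcal X_{2\beta}$ with $\Pr(\theta\in B)\le\pi(B)$. So $\pi$ satisfies every lower bound on the probability of a single set that coverage at level $1-2\beta$ implies.

To see this, use duality as in Lemma 3.2. It suffices to show $\mathbb EV\le\pi(B)+2\beta\,\mathbb E\Lambda$ when $\varphi=\mathbf 1_B$ and $B\ne S$. The two reports in the example always meet, so $V\le1$. Draw $U$ uniformly from $[0,1]$ and accept $C_t$ when $2\lambda_t>U$. If $U<V$, every state outside $B$ misses an accepted report. Thus $\mathbb EV\le P(D\subseteq B)$ and $\mathbb EN\le2\,\mathbb E\Lambda$, and (4) gives the claim.

## 6 From Streams to Decisions

### 6.1 Selective As-If Decisions

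Describe a decision rule by the loss $g(\theta,\omega)\in[0,1]$ it incurs. The rule may randomize and may act at several dates. Its worst-case loss over rationalizing models is

$$U_\alpha(g)=\max_{x\in\mathcal X_\alpha}\mathbb E_x\,g.$$

An as-if decision maker reasons more simply. She accepts some reports, evaluates the rule at the worst state in their intersection, and allows $\beta$ for each report accepted. Her best bound is

$$\bar U_\beta(g)=\min_{\text{policies}}\Big\{\mathbb E\max_{\theta\in D}g(\theta,\omega)+\beta\,\mathbb EN\Big\},$$

where a maximum over the empty set is $0$.

**THEOREM 6.1** *In the finite case, suppose $\mathcal X_\beta\ne\emptyset$. For every $g$ and every $R>0$,*

$$U_\beta(g)\le\bar U_\beta(g)\le U_{(1+R)\beta}(g)+h/R.$$

*Proof.* The first inequality follows from $\Pr(\theta\notin D)\le\beta\,\mathbb EN$.

For the second, let $\alpha=(1+R)\beta$. Linear programming duality gives stakes such that

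$$U_\alpha(g)=\mathbb EY+\alpha\,\mathbb E\Lambda,\qquad Y=\max_\theta\,[g(\theta,\omega)-M(\theta)].$$

We have $Y\ge-\min_\theta M(\theta)$, and $\mathbb E\min_\theta M(\theta)\le\beta\,\mathbb E\Lambda$ by Lemma 3.2. Hence $\mathbb EY^+\le\mathbb EY+\beta\,\mathbb E\Lambda$.

Sample at constant intensity $R$, so that $\mathbb EN\le R\,\mathbb E\Lambda$. Given $\omega$, state $\theta$ lies in $D$ with probability $e^{-RM(\theta)}$. Therefore

$$\mathbb E\max_{\theta\in D}M(\theta)\le\int_0^\infty\min\{1,de^{-Ry}\}\,dy=h/R.$$

Since $\max_Dg\le Y^++\max_DM$, we get $\bar U_\beta(g)\le\mathbb EY+(1+R)\beta\,\mathbb E\Lambda+h/R$. ∎

The inequalities survive minimization over any class of rules. So, up to an error $h/R$, dividing the miscoverage by $1+R$ is worth at least as much as solving the full minimax problem, at every horizon. Selection matters here. A decision maker who accepts every report pays $\beta T$, which is uninformative for long streams.

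### 6.2 When Ambiguity Vanishes

Now let the horizon be infinite. Each $\mathcal F_t$ is finite, and $\Omega$ is the space of infinite paths. Fix $\alpha\in(0,1)$ and assume the following.

1. The reports are bounded closed intervals. Almost surely, both endpoints converge to the true state $\theta^*\in\mathbb R$.
2. Almost surely, $\theta^*$ is not an endpoint of any report.
3. The guarantee is valid: $m_t:=P(\theta^*\notin C_t\mid\mathcal F_t)\le\alpha$ for all $t$.

Let $x^*$ be the distribution of $(\theta^*,\omega)$. The decision maker knows $P$ and believes the guarantees. She is not told that the limit of the reports is the state. Let $\mathcal X^T$ be the set of readings that satisfy (2) through date $T$.

**THEOREM 6.2** *Under assumptions 1–3, the following are equivalent.*

*(i) $\limsup_tm_t=\alpha$ almost surely.*

*(ii) $x^*$ is the only reading that satisfies (2) at all dates.*

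*(iii) For every date $t$, finite action set $A$ and continuous loss $L:\mathbb R\times A\to[0,1]$, the minimax loss over $\mathcal X^T$ among $\mathcal F_t$-measurable mixed actions converges, as $T\to\infty$, to the Bayes risk under $x^*$.*

*Proof.* We use dominated convergence for conditional expectations [Durrett, 2019, Section 4.6]. If uniformly bounded variables $Z_t$ converge almost surely to $Z$, then $\mathbb E[Z_t\mid\mathcal F_t]\to\mathbb E[Z\mid\mathcal F_\infty]$ almost surely.

*(i) implies (ii).* Take a reading that satisfies (2) at all dates, allowing $\theta\in[-\infty,\infty]$. Let $z=\Pr(\theta=\theta^*\mid\mathcal F_\infty)$ and $z_t=\mathbb E[z\mid\mathcal F_t]$. Then

$$1-\alpha\le\mathbb E\big[z\,\mathbf 1[\theta^*\in C_t]\mid\mathcal F_t\big]+\Pr(\theta\in C_t,\ \theta\ne\theta^*\mid\mathcal F_t).$$

A state other than $\theta^*$ is eventually excluded, so the last term tends to $0$. Also $z_t\to z$ and $\mathbb E[\,|z-z_t|\mid\mathcal F_t]\to0$. The first term is therefore $z(1-m_t)+o(1)$. It follows that

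$$1-\alpha\le z\,\big(1-\limsup_tm_t\big).$$

Under (i), this forces $z=1$ almost surely.

*(i) implies (iii).* The space $[-\infty,\infty]\times\Omega$ is compact and metrizable. Each constraint in (2) is a lower bound on the mass of a closed set, so it is preserved under weak limits. By the previous step, every sequence $x_T\in\mathcal X^T$ converges weakly to $x^*$.

The loss of the Bayes rule at date $t$ is bounded, and continuous on $\mathbb R\times\Omega$. Its worst-case expectation over $\mathcal X^T$ therefore converges to the Bayes risk. The minimax loss lies between these two quantities, because $x^*\in\mathcal X^T$.

*If (i) fails, so do (ii) and (iii).* Choose $\delta\in(0,\alpha)$ and $t_0$ such that the event $G=\{m_t\le\alpha-\delta\text{ for all }t>t_0\}$ has positive probability. By assumption 2, there is a random $\eta>0$ such that $\theta^*+\eta$ lies in every $C_t$, $t\le t_0$, that contains $\theta^*$. On $G$, set $\theta=\theta^*+\eta$ with probability $\delta$, independently of the history. Otherwise set $\theta=\theta^*$.

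Coverage through date $t_0$ does not fall. At a later date, miscoverage rises by at most $\delta$, and it rises only where $m_t\le\alpha-\delta$. So this is a second reading that satisfies (2) at all dates. It gives a higher expectation than $x^*$ to any strictly increasing loss, so (iii) fails too. ∎

Under (i), the true expected loss of the minimax rule also converges to the Bayes risk, since it is at most the minimax loss.

For an example, take Bernoulli trials with a uniformly distributed success probability. Equal-tailed posterior intervals have $m_t=\alpha$. They identify the whole Bayesian model, even at level 10%. Nested intervals that satisfy assumptions 1–3 have $m_t=0$, and they leave ambiguity even when announced at level 99%. In the first stream, the revisions use up all the error that the guarantee allows. In the second, that allowance remains available to Nature.

## 7 Conclusion

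For one report, coherence of a coverage guarantee is a subset condition. For a stream, the corresponding condition is Bonferroni's inequality along nonanticipating policies. We have determined the order of the coverage level it implies, uniformly in the horizon. For intervals it is almost exact. For convex sets and finite state spaces it loses a dimension factor and a logarithm. Prescribing the prior costs a square root for intervals and finite state spaces, and removes any such implication for general convex sets.

The results treat the distribution of the reports as known. We have not studied its estimation, nor the optimal bounds in the finite case when $d<\beta^{-5}$.

## A Proof of Theorem 4.3

Take $z_0$ sufficiently small. Let $b$ be the largest power of two not exceeding $m$ in the convex case, or $\frac12\log_2d$ in the finite case. Then $b\ge2$ and $h/4\le b\le h$. Put

$$q=b\beta/4,\qquad J=\big\lfloor\tfrac14\log_2(1/q)\big\rfloor.$$

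Then $J\ge1$ and $qJ\le1$, and $qJ$ is at least an absolute constant times $\psi(h\beta)$.

**The sets.** Take a complete binary tree with $n=b\,2^{J-1}$ leaves. The leaves index the *early reports*. Let $\mathcal E$ be the set of nodes at depth less than $J$, so that $|\mathcal E|\le q^{-1/4}$. The leaves below a node $e\in\mathcal E$ fall into $b$ equal *groups*, one for each descendant $\log_2b$ levels down.

Give each $e\in\mathcal E$ its own copy $Y_e$ of

$$Y=\Big\{y\in[0,1]^b:\ \sum_gy_g=\lceil b/4\rceil\Big\}.$$

In the finite case, keep only the points with integer coordinates. Add a neutral state $o$. Early report $j$ contains $o$. If leaf $j$ is not below $e$, the report contains all of $Y_e$. If $j$ is in group $g$ below $e$, it contains exactly the part of $Y_e$ where $y_g=0$.

In the finite case there are at most $1+q^{-1/4}\sqrt d\le d$ states.

In the convex case, $Y$ has dimension at most $m-1$. Let $o$ be the origin and choose distinct unit vectors $v_e$. Place $Y_e$ in the hyperplane $\langle v_e,\theta\rangle=1$, close to $v_e$. Make the copies so small that all the others lie in $\langle v_e,\theta\rangle<1$. Replace each early report by its convex hull. This does not change its intersection with any $Y_e$.

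**Two properties.** Let $w_e$ be a quarter of the number of leaves below $e$. A point of $Y$ has at least $b/4$ positive coordinates. This gives the first property.

**(P1)** Each point of $Y_e$ is missed by at least $w_e$ early reports, and $\sum_ew_e=n\bar w$, where $\bar w=J/4$.

Say that a set $X$ of early reports *kills* $e$ if no point of $Y_e$ lies in all of them.

**(P2)** $X$ kills at most $(\beta/q)|X|$ nodes.

To prove (P2), suppose $X$ kills $e$. Then fewer than $b/4$ groups below $e$ are disjoint from $X$. So each child of $e$ has at least $b/4$ members of $X$ below it. The nodes with at least $b/4$ members of $X$ below them form a rooted subtree with at most $4|X|/b$ leaves. Killed nodes have two children in this subtree. There are therefore at most $4|X|/b=(\beta/q)|X|$ of them.

**The stream.** The early reports are issued before any information arrives. At the last date, each $e\in\mathcal E$ is revealed with probability $q$, and $Y_e$ is reported. With the remaining probability nothing is reported.

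A policy accepts a fixed set $X$ of early reports. It obtains $D=\emptyset$ only if $X$ kills the revealed node. By (P2), $P(D=\emptyset)\le\beta|X|\le\beta\,\mathbb EN$. So the stream passes at rate $\beta$.

For a reading in $\mathcal X_\alpha$, (P1) gives

$$n\alpha\ge\sum_{j\le n}\Pr(\theta\notin C_j)\ge\sum_eq(1-\alpha)w_e=(1-\alpha)\,nqJ/4.$$

Hence $\alpha\ge qJ/5$. ∎

## B Proof of Theorem 5.3

We start from $n$ early reports and finite sets $Y_e$, $e\in\mathcal E$, each with at most $2^b$ points. They must satisfy (P1) for some $\bar w$, and (P2).

- For (ii), use the finite construction of Appendix A.
- For (i), use one early report and one singleton $Y_e$ that it misses. Here $b=w_e=\bar w=1$ and $q=\beta$.

Put $K=\lceil(q\bar w)^{-1/2}\rceil$ and $Q=qK|\mathcal E|$. In both cases $q\bar w\le1$ and $Q\le1/3$. Indeed, $Q\le2\sqrt\beta$ in (i) and $Q\le3q^{1/4}$ in (ii).

The idea is to spread each conflict over the $K$ rungs of a ladder. A bet collects from every rung, whereas a single set $B$ collects from at most one.

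**The states.** Let $\nu=\lceil b/\beta\rceil+1$. For each $e$, create *pools* $Z_e^1,\dots,Z_e^K$ of $\nu|Y_e|$ states each, and *escape states* $i_e^1,\dots,i_e^{K+1}$. Add a neutral state $o$. In (ii), the number of states is at most

$$1+\frac{\nu2^b+2}{3q}\le\frac{3\cdot2^b}{\beta^2}\le d.$$

The prior $\pi$ spreads mass $q/2$ uniformly over each pool. It puts mass $q/2$ on each $i_e^\ell$ with $\ell\le K$, and the remaining mass $1-Q$ on $o$.

**The stream.** A fair coin, seen at the first date, selects the *main* branch or the *side* branch.

On the main branch, each pool $Z_e^\ell$ is labeled uniformly at random by points of $Y_e$, with each label used $\nu$ times. The labeling is also seen at the first date. The $n$ early reports are then issued. Each contains $o$, all escape states, and the pool states whose labels it contained originally. On the side branch there are no early reports.

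At the last date, on either branch, each pair $(e,\ell)$ with $\ell\le K$ is drawn with probability $q$. The final report is

$$Z_e^\ell\cup\{i_e^{\ell+1}\}\ \text{ on the main branch},\qquad Z_e^\ell\cup\{i_e^{\ell}\}\ \text{ on the side branch}.$$

With probability $1-Q$ there is no final report.

**Rationalization needs a large $\alpha$.** Let $\varphi=\ell w_e$ on $Z_e^\ell$ and at $i_e^\ell$, and let $\varphi(o)=0$. Stake $1$ on each early report of the main branch. Stake $(K+1)w_e$ on each final report indexed by $e$.

By (P1), $V\ge(\ell+1)w_e$ at $(e,\ell)$ on the main branch. On the side branch, $V\ge\ell w_e$. Therefore

$$\mathbb EV-\pi(\varphi)\ge\tfrac12\,qKn\bar w,\qquad\mathbb E\Lambda=\tfrac12\,n+qK(K+1)n\bar w.$$

By Lemma 3.2, $\mathcal X_\alpha(\pi)\ne\emptyset$ requires

$$\alpha\ge\frac{Kq\bar w}{1+2K(K+1)q\bar w}\ge\frac{\sqrt{q\bar w}}{13}.\tag{6}$$

**The stream passes.** Fix a policy and a set $B\ne S$.

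Suppose first that $o\in B$. On the side branch with no final report, $D=S$. So $P(D\subseteq B)\le(1+Q)/2\le1-Q\le\pi(B)$.

Now suppose that $o\notin B$. Then $D\subseteq B$ only if a final report is issued and accepted. Let $X$ be the set of early reports accepted on the main branch. It may depend on the labeling. Fix $e$ and define the following quantities, with probabilities taken over the labeling.

- $\kappa_e$ is the probability that $X$ kills $e$.
- $\eta_\ell$ is the fraction of $Z_e^\ell$ that lies in $B$.
- $\chi_\ell=\mathbf 1[i_e^\ell\in B]$.
- $G_\ell$ is the probability that $D\subseteq B$ at $(e,\ell)$ on the main branch.

We claim that

$$G_\ell\le\chi_{\ell+1},\qquad(1-\beta)G_\ell-\eta_\ell\le\kappa_e\chi_{\ell+1}.\tag{7}$$

The first inequality holds because $i_e^{\ell+1}\in D$. The second is then immediate if $\chi_{\ell+1}=0$ or $\eta_\ell\ge1-\beta$. In the remaining case, suppose $D\subseteq B$ and $X$ does not kill $e$. Then all $\nu$ states carrying some label lie in $B$. This has probability at most

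$$2^b\eta_\ell^{\,\nu}\le2^b(1-\beta)^{b/\beta}\eta_\ell\le\eta_\ell.$$

So $G_\ell\le\kappa_e+\eta_\ell$, which proves (7).

On the side branch, $D\subseteq B$ at $(e,\ell)$ requires $\eta_\ell=\chi_\ell=1$. Let $p_{\rm fin}$ be the probability that the main branch occurs and a final report is accepted. Then

$$P(D\subseteq B)-\pi(B)-\beta p_{\rm fin}\le\frac q2\sum_e\sum_{\ell=1}^K\Big[(1-\beta)G_\ell-\eta_\ell-\chi_\ell\,\mathbf 1[\eta_\ell<1]\Big].$$

By (7), the bracket is at most $\kappa_e\chi_{\ell+1}-\chi_\ell$ when $\eta_\ell<1$. It is at most $\chi_{\ell+1}-1$ when $\eta_\ell=1$. In both cases it is at most $\kappa_e(\chi_{\ell+1}-\chi_\ell)$.

The sum over $\ell$ telescopes to at most $\kappa_e$. By (P2),

$$\frac q2\sum_e\kappa_e\le\frac\beta2\,\mathbb E\big[\,|X|\mid\text{main branch}\big]\le\beta\,(\mathbb EN-p_{\rm fin}).$$

This proves (4).

**The three cases.** Part (ii) follows from (6), since $q\bar w=qJ/4$.

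For (i), drop the index $e$ and place the states on the line in the order

$$Z^1<\dots<Z^K<i^{K+1}<\dots<i^1<o.$$

Replace each report by its interval hull. The early report gains none of these states. The final report at rung $\ell$ gains only states with $\varphi\ge\ell+1$. A reading with marginal $\pi$ uses no other points of the line, so (6) still holds. Enlarging the reports preserves (4).

For (iii), apply (ii) at the rate $\beta'=z_0/(1+\log d)$. Take $d$ so large that $\beta'\le\beta$ and $d\ge(\beta')^{-5}$. Place the states on a circle in $\mathbb R^m$ and replace each report by its convex hull. This preserves (4), and it does not change which of the states each report contains. The lower bound from (ii) is a constant multiple of $\sqrt{\psi(z_0)}$, which is an absolute constant. ∎
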